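# When Is EFX Free? Surplus Thresholds for Generalized-Mean Welfare under Random Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envy-freeness up to any good (EFX) can conflict with maximizing generalized-mean ($p$-mean) welfare as soon as there is one more good than there are agents. We ask how many surplus goods it takes for this conflict to become typical. We consider $n$ agents and $n+c$ goods, where $0\le c\le n^{2/5}$. Valuations are additive, and values are drawn independently from a Lipschitz density on $[0,1]$ that is positive at $1$. For every fixed real $p<1$ we determine a threshold $c^*$: with high probability, the $p$-mean optimum is EFX if $c/c^*\to0$, and is not EFX if $c/c^*\to\infty$. The threshold is $\log n$ for $p<0$ and $\log^2 n$ for Nash welfare. It is $n^{2^p-1}$ for $0<p<\log_2(4/3)$, and $n^{1/3}$ divided by an explicit power of $\log n$ for the remaining $p<1$. Our main tool is a bound on the average cost of reoptimizing a random assignment, which holds simultaneously for all nearly full square submatrices.

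## 1 Introduction

A standard way to divide indivisible goods is to maximize a welfare function that rewards equality. For additive valuations, maximizing Nash welfare gives Pareto-optimality and envy-freeness up to one good. It need not give the stronger property of *envy-freeness up to any good* (EFX) [Caragiannis et al., 2019].

Lim, Neoh, and Teh [2026] study this gap with *few surplus items*, that is, with $n$ agents and $n+c$ goods for small $c$. They ask whether some EFX allocation attains the global optimum of the $p$-mean welfare. The answer can be negative already for $c=1$. For $c\le3$, they show that deciding it is NP-hard when $p\in(0,1]$, and they give polynomial-time algorithms when $p\le0$.

These results do not say which answer to expect. If the welfare optimum is usually EFX, then fairness usually comes at no cost. This leads to our question: *on a random instance, how large can the surplus be before EFX stops being free?*

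### 1.1 Our Contributions

We answer this question for every fixed real $p<1$ in the range $0\le c\le n^{2/5}$. We assume i.i.d. values whose density on $[0,1]$ is Lipschitz and positive at $1$. The uniform distribution is an example.

In Section 3, we give the exact order of the threshold, which does not depend on the distribution. There is a transition at $p=0$, and it favors the side that is hard in the worst case. The threshold is polynomial in $n$ for $0<p<1$, but only polylogarithmic for $p\le0$. A second transition occurs at $p=\log_2(4/3)\approx0.415$, where the exponent stops growing.

In Section 4, we show that deleting a row and a column from a random assignment problem raises its optimum, on average, by at most the order of one typical matched entry. The failure probability is small enough for a union bound over all choices of the non-singleton bundles.

In Section 5, we use this to bound the frequency of local structures in the welfare optimum by finite-dimensional integrals. All proofs are in the appendix.

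### 1.2 Related Work

**EFX and efficiency.** EFX allocations exist for $c\le3$ [Mahara, 2024], and a recent preprint extends this to $c\le4$ [arXiv:2612.20620]. The Nash optimum is EFX when there are only two possible values [Amanatidis et al., 2021]. In general, EFX can be incompatible with Pareto-optimality even when all values are positive [Mahabadi et al., 2026].

**Asymptotic fair division.** Dickerson et al. [2014] show that the utilitarian optimum is likely to be envy-free with $\Omega(n\log n)$ goods. Bai and Gölz [2022] obtain envy-freeness and Pareto-optimality for non-identical distributions, again with many goods. Closest to our work, Manurangsi and Suksompong [2021] prove that *some* EFX allocation is likely to exist for any number of goods, and they suggest studying rules such as maximum Nash welfare probabilistically. We know of no earlier threshold in the surplus for the fairness of a welfare optimum.

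**Random assignment.** We borrow three ideas from this literature. Bounding costs and dual potentials by expansion goes back to Talagrand [1995] and Frieze and Sorkin [2007]. Conditioning on an optimal basis follows Dyer et al. [1986]; see also Bell and Frieze [2023] and Mordant [2026], the latter of whom also selects the dual by shortest paths. Removing a few vertices to make their entries independent of the remaining optimum is the cavity method [Mézard and Parisi, 1986; Aldous, 2001].

## 2 Preliminaries

Let $N=[n]$ be the agents and let $G$ be a set of $n+c$ goods, where $0\le c=c(n)\le n^{2/5}$. Valuations $v_i$ are additive. An *allocation* $\mathcal A=(A_1,\dots,A_n)$ is a partition of $G$.

**Definition 2.1 (EFX).** An allocation is *EFX* if $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for all $i,j\in N$ and $g\in A_j$.

**Definition 2.2 ($p$-mean welfare).** For $p\ne0$, let $W_p(\mathcal A)=(\frac1n\sum_i v_i(A_i)^p)^{1/p}$. Let $W_0$ be the geometric mean of the utilities. For $p\le0$, the welfare is $0$ if some utility is $0$.

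**Random instances.** The values $v_i(g)$ are independent, with a fixed Lipschitz density $\varphi$ on $[0,1]$ satisfying $\varphi(1)>0$. They are almost surely positive, so the variants EFX and EFX$_0$ coincide. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Implicit constants may depend on $p$, on $\varphi$, and on any fixed graph under discussion.

**Costs.** Fix $p<1$. Let $f(u)=(u^p-1)/p$, with $f=\log$ if $p=0$. Maximizing $W_p$ is the same as maximizing $\sum_i f(v_i(A_i))$. Almost surely, no two allocations of the instance or of a subinstance have the same finite objective, since the difference is a nonzero analytic function of the values. Let $\mathcal A^*$ be the unique optimum, and put
$$X_{ig}=-\varphi(1)\,n\,f(v_i(g)),\qquad \lambda=f'(2)=2^{p-1}\in(0,1).$$
The *entries* $X_{ig}$ are nonnegative and i.i.d., with density
$$\tfrac1n\bigl(1+O(x/n)\bigr)\qquad\text{for }0\le x\le n^{0.9}.\tag{1}$$
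Rows are agents and columns are goods. A singleton $\{g\}$ held by $i$ has *cost* $X_{ig}$, and a *pair* $\{g,h\}$ has cost $\lambda(X_{ig}+X_{ih})$. For such a bundle $S$,
$$\varphi(1)\,n\,\bigl(f(|S|)-f(v_i(S))\bigr)=\operatorname{cost}(S)+o(1).\tag{2}$$
This is exact for singletons. For pairs with entries at most $n^{0.43}$, it follows from Taylor's theorem.

## 3 EFX + $p$-Mean Welfare Maximization

Define the threshold $c^*$ as follows.

| Range of $p$ | Range of $\lambda$ | $c^*$ |
|---|---|---|
| $p<0$ | $\lambda<1/2$ | $\log n$ |
| $p=0$ | $\lambda=1/2$ | $\log^2 n$ |
| $0<p<\log_2(4/3)$ | $1/2<\lambda<2/3$ | $n^{2^p-1}$ |
| $p=\log_2(4/3)$ | $\lambda=2/3$ | $n^{1/3}/\log^{4/3}n$ |
| $\log_2(4/3)<p<1$ | $2/3<\lambda<1$ | $n^{1/3}/\log^{2/3}n$ |

**Theorem 3.1.** *Fix a real $p<1$, and consider the random instance of Section 2 with $0\le c\le n^{2/5}$.*

1. *If $c/c^*\to0$, then w.h.p. the allocation maximizing $W_p$ is EFX.*
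2. *If $c/c^*\to\infty$, then w.h.p. no allocation is both EFX and $W_p$-optimal.*

Intuitively, the optimum has exactly $c$ pairs, and it places them where they save the most. Ignoring logarithmic factors, three kinds of places offer a saving of $\theta$.

- Two goods are liked by only one agent. There are about $ne^{-2\theta}$ such places, and they cause no EFX violation.
- A good that nobody likes is paired with an ordinary good, which another agent may envy. There are about $ne^{-\theta/(1-\lambda)}$ such places.
- Three goods are liked by only two agents, who compete for one of them. There are about $ne^{-3\theta}$ such places.

As $c$ grows, the optimum accepts smaller savings, and EFX fails once it reaches a place of the second or third kind. The two transitions occur where $1/(1-\lambda)$ equals $2$ and $3$.

The difficulty is that moving one pair may require reassigning a long chain of singletons. The next two sections control the cost of these chains.

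## 4 Reassigning Singletons

For a square matrix $L$, let $C(L)$ be the minimum cost of a perfect matching. Let $L-i-g$ be $L$ without row $i$ and column $g$. Put $\tau=n^{0.42}$.

**Theorem 4.1.** *Let $L$ be a fixed square submatrix of $X$ with at least $0.9n$ rows. For large $n$, the following hold with probability at least $1-\exp(-n^{0.41})$.*

1. *We have $C(L)=O(n)$, and every entry of the optimal matching is $O(\tau)$.*
2. *For all $i$ and $g$, we have $|C(L-i-g)-C(L)|=O(\tau)$.*
3. *The average of $C(L-i-g)-C(L)$ over all $(i,g)$ is at most $O(1)$.*

Let $\mathcal G$ be the event that these conclusions hold for every square submatrix with at least $n-2n^{0.4}$ rows, and that every row of $X$ has at least $4n^{0.4}$ entries below $\tau$. There are $\exp(O(n^{0.4}\log n))$ such submatrices. By a union bound and a Chernoff bound, $\mathcal G$ holds w.h.p.

**Lemma 4.2.** *On $\mathcal G$, for large $n$, the optimum consists of $c$ pairs and $n-c$ singletons, and all entries it uses are $O(\tau)$. It violates EFX if and only if some agent $b$ holds a singleton $\{k\}$ and $X_{bg}<X_{bk}$ for a good $g$ that lies in a pair.*

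## 5 Local Exchanges

A *configuration* consists of the following data:

- a fixed bipartite graph on a set $W$ of agents and goods;
- an allocation $B$ of these goods along the edges, giving each agent one or two goods;
- a measurable region $\mathcal R$ of edge values $\mathbf x$, with coordinates in $[0,n^{0.43}]$;
- a *depth* $d_z(\mathbf x)\in[0,n^{0.43}]$ for each good $z$.

Agents have depth $0$, as do goods whose depth is not specified. An *occurrence* is a placement of $W$ in the instance with three properties. Its edge entries lie in $\mathcal R$. Each of its agents holds the same bundle in $\mathcal A^*$ as in $B$. Every entry joining one of its goods $z$ to an agent outside $W$ is at least $d_z$.

An *alternative* $B'$ is a partial allocation along the edges, with at most two goods per agent. Let $\operatorname{out}(B')$ consist of its empty-handed agents and unallocated goods. If $B'$ has $j\ge0$ fewer pairs than $B$, its *exchange inequality* is
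$$\operatorname{cost}(B)+j(\theta-t_0)\le\operatorname{cost}(B')+\sum_{z\in\operatorname{out}(B')}t_z+K.\tag{3}$$
Here $K$ is a sufficiently large constant. The variable $t_z$ represents the cost of matching $z$ outside $W$, and $\theta-t_0$ represents the saving from forming a pair elsewhere.

**Lemma 5.1.** *Let $Y$ count the occurrences of a configuration with $\chi$ connected components. Then*
$$\mathbb E[Y\mathbf 1_{\mathcal G}]\le O(n^\chi)\int \exp\Bigl(-\sum_{z\in W}t_z\Bigr)\,d\mathbf t\,d\mathbf x,$$
*where the integral is over $\mathbf x\in\mathcal R$ and $t_z\ge d_z(\mathbf x)$ satisfying (3) for all alternatives with $j=0$.*

To allow $j>0$, we need places where new pairs can be formed. A *pattern* is a fixed tree on agents and goods, with a region $\mathcal R$ and depths, where all edge values and depths are $O(\log n)$. It has a *standard allocation* along its edges, which gives a pair to one agent and a singleton to every other agent. Its *weight* is
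$$M=n\int_{\mathcal R}\exp\Bigl(-\sum_z d_z(\mathbf x)\Bigr)\,d\mathbf x.$$

A *copy* of the pattern is a placement whose tree entries lie in $\mathcal R$ and in which, for each good $z$, all other entries of column $z$ are at least $d_z$. The *closure* of a copy adds every bundle of $\mathcal A^*$ that contains one of its goods or belongs to one of its agents, together with the owner and the corresponding edges.

A copy is *unused* if its closure contains no pair. The pattern has *gain* $\theta$ if, for every unused copy, the bundles in the closure cost at least $\theta-O(1)$ more than the standard allocation.

**Lemma 5.2.** *Fix $\varepsilon>0$ and a pattern with gain $\theta$ and weight $M\to\infty$. Let $\mathcal E$ be the event that $\mathcal G$ holds and there are at least $\varepsilon M$ disjoint unused copies. Let $Y$ count the occurrences of a connected configuration with at most five pairs. Then*
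$$\mathbb E[Y\mathbf 1_{\mathcal E}]\le O(n)\int e^{-T}\,dt_0\,d\mathbf t\,d\mathbf x,\qquad T=4t_0+\sum_{z\in W}t_z,$$
*where the integral is over $\mathbf x\in\mathcal R$, $t_0\ge0$ and $t_z\ge d_z(\mathbf x)$ satisfying all exchange inequalities (3).*

## 6 Conclusion

For random values as in Section 2 and $c\le n^{2/5}$, we located the surplus at which EFX and $p$-mean optimality separate, for every fixed real $p<1$. Taking $p=1/2$ also shows that an EFX and Pareto-optimal allocation exists w.h.p. when $c=o(n^{1/3}/\log^{2/3}n)$.

Our results determine whether EFX loses welfare, but not how much it loses. They also leave open the limiting probability when $c=\Theta(c^*)$, the range $c>n^{2/5}$, and egalitarian welfare.

# Appendix

## A Omitted Proofs in Section 3

We derive Theorem 3.1 from the results of Sections 4 and 5. Let $\theta=\Theta(\log n)$ and $H=\theta/(1-\lambda)$, and define
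$$\mu(\theta)=\begin{cases}n\theta e^{-H}&\lambda<\frac12,\\ n\theta^2e^{-2\theta}&\lambda=\frac12,\\ ne^{-2\theta}&\lambda>\frac12,\end{cases}\qquad
\nu(\theta)=\begin{cases}ne^{-H}&\lambda<\frac23,\\ n\theta^2e^{-3\theta}&\lambda=\frac23,\\ n\theta e^{-3\theta}&\lambda>\frac23.\end{cases}$$
Substitution gives
$$\nu(\theta)=\Theta\bigl((\mu(\theta)/c^*)^\sigma\bigr),\tag{4}$$
where $\sigma=1$ for $\lambda\le\frac12$, $\sigma=\frac1{2-2\lambda}$ for $\frac12<\lambda<\frac23$, and $\sigma=\frac32$ otherwise.

We use agents $a,b$ and goods $g,h,k$ on the path $h-a-g-b-k$, and write
$$y=X_{ah},\qquad x=X_{ag},\qquad w=X_{bg},\qquad u=X_{bk}.$$

### A.1 Two Patterns

**The reserve pattern.** This is the path $h-a-g$, with standard allocation $a:\{g,h\}$. Its region is given by $x+y\le H$ and $x,y\le2H/3$. Its depths are
$$d_g=\theta+\lambda x-(1-\lambda)y,\qquad d_h=\theta+\lambda y-(1-\lambda)x.$$
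On this region, $d_g\ge\max(x,\theta/3)$ and $d_h\ge\max(y,\theta/3)$. The weight is $n\int e^{-2\theta-(2\lambda-1)(x+y)}\,dx\,dy=\Theta(\mu(\theta))$.

In an unused copy, $a$ holds at most one of the two goods. The closure therefore costs at least $x+d_h=y+d_g=\theta+\lambda(x+y)$. So the pattern has gain $\theta$.

**The conflict pattern.** This is the full path, with standard allocation $B_0=(a:\{g,h\},\ b:\{k\})$. Put $D=\theta-(1-\lambda)y$. The region is given by
$$x<1,\qquad w\le1+D/2,\qquad w<u\le w+1,\qquad
y\in\begin{cases}[H-1,H]&\lambda<\frac23,\\ [1,\theta]&\lambda=\frac23,\\ [1,2]&\lambda>\frac23.\end{cases}$$
Define *prices*
$$\pi_h=D+y,\qquad \pi_g=\pi_k=D,\qquad \pi_a=-D,\qquad \pi_b=u-D,$$
and give every other vertex price $0$. The prices sum to $\operatorname{cost}(B_0)+\theta+O(1)$, and every agent's price lies in $[-D,2]$.

Let $\omega\to\infty$ with $\omega\le\log\log n$, and give each of the three goods depth $d_z=\pi_z+\omega$. The depths sum to $3\theta+(3\lambda-2)y+3\omega$, so the weight is $\Theta(\nu(\theta)e^{-3\omega})$.

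**Lemma A.1.** *On $\mathcal G$, let the closure of a conflict copy carry the allocation $B$, with $j$ pairs. Let $\Sigma$ be the sum of the nonnegative numbers $X_{iz}-\pi_z$ over the non-tree edges $(i,z)$ used by $B$. Then*
$$\operatorname{cost}(B)+(j-1)\theta-\operatorname{cost}(B_0)\ge\lambda\Sigma-O(1).\tag{5}$$
*In particular, the conflict pattern has gain $\theta+\lambda\omega$.*

*Proof.* Lower each non-tree entry $X_{iz}$ used by $B$ to $\pi_z$. This lowers the cost by at least $\lambda\Sigma$. Every used entry is now at least $\pi_i+\pi_z-O(1)$. For the four tree edges this is a direct check, and for the others it follows from $\pi_i\le2$.

For an agent $i$ and distinct goods $z,z'$, we have
$$(1-\lambda)(\pi_z+\pi_{z'})+(1-2\lambda)\pi_i\le(1-\lambda)(2D+y)+(2\lambda-1)D+O(1)=\theta+O(1).$$
This uses $\pi_i\ge-D$ when $\lambda>\frac12$, and $D,\pi_i=O(1)$ otherwise. Rearranging gives
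$$\theta+\lambda(2\pi_i+\pi_z+\pi_{z'})\ge\pi_i+\pi_z+\pi_{z'}-O(1).$$
So the lowered cost of each bundle, plus $\theta$ if it is a pair, is at least the total price of its owner and goods minus $O(1)$. Summing over the bundles proves (5).

If $j=0$, then $a$ and $b$ hold at most two of the three goods. Hence $\Sigma\ge\omega$, which gives the claimed gain. ∎

**Lemma A.2.** *If either pattern has weight $M\to\infty$, then w.h.p. it has $\Omega(M)$ disjoint copies.*

*Proof.* By (1), the expected number of copies is $\Theta(M)$. Placements with disjoint sets of goods are independent. In a copy, the tree entries are the smallest entries of their columns, so only $O(1)$ copies have the same set of goods.

Condition on one copy, and count the other copies that meet it and contain a new good. Each new vertex has $O(n)$ choices. It can be assigned its own edge of the second tree, and the entry of that edge has conditional density $O(1/n)$. Each new good must also meet its depth condition, which has probability exponentially small in the depth.

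For the conflict pattern with $\lambda<\frac23$, the entries range over intervals of length $O(1)$ and the depths are at least $\omega$. In all other cases, the intervals have length $O(\log n)$ and the depths are at least $\theta/3$. The conditional expectation is thus $O(e^{-\omega})$ or $(\log n)^{O(1)}e^{-\theta/3}$, which is $o(1)$.

It follows that the variance is $O(M)$, so there are $\Theta(M)$ copies w.h.p. By Markov's inequality, w.h.p. only $o(M)$ of them meet a copy with a different set of goods. Discard these, and keep one copy for each set of goods. ∎

### A.2 Counting Pairs and Violations

**Lemma A.3.** *Let $\mathcal E$ be as in Lemma 5.2, for any pattern with gain $\theta=\Theta(\log n)$ and weight tending to infinity. Then*

1. *$c\cdot\Pr[\mathcal E]=O(\mu(\theta))$;*
2. *$\Pr[\mathcal E\text{ holds and }\mathcal A^*\text{ is not EFX}]=O(\nu(\theta))$.*

*Proof.* We bound the integral of Lemma 5.2 by the following rule. Suppose that $T\ge T_0-O(1)$ on the domain, and that for every $s\ge1$ the part with $T\le T_0+s$ has volume $O(Vs^{O(1)})$. Then the integral is $O(Ve^{-T_0})$.

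**Pairs.** Take the path $h-a-g$ with $B=(a:\{g,h\})$ and the full region. It occurs $2c$ times on $\mathcal G$. Consider the alternatives in which $a$ keeps $g$, keeps $h$, or keeps nothing. They show that each of the following is at least $-K$:
$$\begin{aligned}
\xi_1&=t_h-(\theta-t_0)-\lambda y+(1-\lambda)x,\\
\xi_2&=t_g-(\theta-t_0)-\lambda x+(1-\lambda)y,\\
\xi_3&=t_a+t_g+t_h-(\theta-t_0)-\lambda(x+y).
\end{aligned}$$
The last of these gives $x,y=O(T+1)$.

If $\lambda\ge\frac12$, take $T_0=2\theta$ and use
$$T-2\theta=t_a+2t_0+\xi_1+\xi_2+(2\lambda-1)(x+y).$$
In the affine coordinates $(x,y,t_a,t_0,\xi_1,\xi_2)$, this gives $V=1$ for $\lambda>\frac12$ and $V=\theta^2$ for $\lambda=\frac12$.

If $\lambda<\frac12$, take $T_0=H$ and use
$$(1-\lambda)(T-H)=\lambda(\xi_1+\xi_2)+(1-2\lambda)\xi_3+\lambda t_a+(3-4\lambda)t_0.$$
The variables $(x,t_a,t_0,\xi_1,\xi_2,\xi_3)$ are affine coordinates, and all but $x$ are $O(s)$. Hence $V=\theta$. This proves the first claim.

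**Violations.** By Lemma 4.2, a violation gives an occurrence of the full path with $B=B_0$ and $w<u$. The bounds on $\xi_1,\xi_2,\xi_3$ still hold.

When $a$ releases $g$, agent $b$ may take it and release $k$ instead. So $\xi_2',\xi_3'\ge-K$, where the prime means that $t_g$ is replaced by $t_k-(u-w)$. Dissolving $b$'s bundle gives
$$w<u\le t_b+t_k+K.\tag{6}$$

*Case $\lambda\ge\frac23$.* Take $T_0=3\theta$. We have
$$T-3\theta=t_a+t_b+t_0+(u-w)+\xi_1+\xi_2+\xi_2'+(3\lambda-1)x+(3\lambda-2)y.$$
The nine quantities $t_a,t_b,t_0,u-w,\xi_1,\xi_2,\xi_2',x,y$, together with $w$, are affine coordinates. All are $O(s)$, except for $w$ and, when $\lambda=\frac23$, for $y$. The exceptions are $O(\theta+s)$. So $V=\theta$ for $\lambda>\frac23$, and $V=\theta^2$ for $\lambda=\frac23$.

*Case $\lambda<\frac23$.* Take $T_0=H$. The bounds on $\xi_2$ and $\xi_3$ remain valid with $\min(t_g,t_k)$ in place of $t_g$, and hence with $(t_g+t_k)/2$ in its place. Combine the three bounds with weights
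$$\Bigl(\tfrac{\lambda}{1-\lambda},\tfrac{\lambda}{1-\lambda},\tfrac{1-2\lambda}{1-\lambda}\Bigr)\ \text{ if }\lambda\le\tfrac12,\qquad \Bigl(1,\tfrac{\lambda}{1-\lambda},0\Bigr)\ \text{ otherwise}.$$
In both cases we obtain, for a constant $\kappa<1$,
$$t_h+\kappa(t_a+t_g+t_k)\ge H-3t_0-O(1).$$
Therefore
$$T-H\ge(1-\kappa)(t_a+t_g+t_k)+t_b+t_0-O(1).$$
If $T\le H+s$, then $t_a,t_g,t_k,t_b,t_0$ and $|t_h-H|$ are all $O(s)$. By (6), so are $u$ and $w$. The bound on $\xi_2$ gives $y\ge H-O(s)$, and the bound on $\xi_3$ gives $x+y\le H+O(s)$. Hence $x$ and $|y-H|$ are $O(s)$, and $V=1$. ∎

### A.3 Proof of Theorem 3.1

Suppose that $\mu(\theta)/(c+1)\to\infty$. By Lemma A.2, w.h.p. there are $\Omega(\mu(\theta))$ disjoint reserve copies. At most $3c$ of them meet a pair or its owner. So for a suitable $\varepsilon$, the event $\mathcal E$ for the reserve pattern holds w.h.p.

**Below the threshold.** Choose $\theta$ so that $\mu(\theta)/(c+1)\to\infty$ and $\mu(\theta)/c^*\to0$. By (4), $\nu(\theta)\to0$. Lemma A.3(2) shows that $\mathcal A^*$ is EFX w.h.p.

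**Above the threshold.** Choose $\theta=\Theta(\log n)$ with $\mu(\theta)=\omega c$. By (4), we may let $\omega\to\infty$ so slowly that the conflict pattern has weight $M\to\infty$. By Lemma A.2, it has $2\varepsilon'M$ disjoint copies w.h.p., for a constant $\varepsilon'>0$.

This pattern has gain $\theta+\lambda\omega$. By Lemma A.3(1), the probability that $\mathcal G$ holds and $\varepsilon'M$ of these copies are unused is
$$O\bigl(\mu(\theta+\lambda\omega)/c\bigr)=O(\omega e^{-\lambda\omega})=o(1).$$
So w.h.p. at least $\varepsilon'M$ conflict copies have a pair in their closure.

Call such a copy *exceptional* if one of $g,h,k$ is held along a non-tree edge, or if both $a$ and $b$ hold pairs. In a copy that is not exceptional, $a$ holds $h$ and $b$ holds $k$. One of them also holds $g$, and the other holds a singleton. Since $x<y$ and $w<u$, the agent with the singleton prefers $g$ to her own good. This violates EFX.

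It remains to show that w.h.p. only $o(M)$ copies are exceptional. For an exceptional copy, the left side of (5) is at least $\lambda\omega-O(1)$. Indeed, if one of the three goods is held along a non-tree edge, then $\Sigma\ge\omega$. Otherwise $j=2$ and $\operatorname{cost}(B)\ge\lambda(y+u)$, so the left side is at least $\theta-u-O(1)\ge\theta/2-O(1)$.

The closure has one of finitely many shapes, each connected and with $1\le j\le5$ pairs. Apply Lemma 5.2 to each exceptional shape, using the event $\mathcal E$ for the reserve pattern. Put
$$\Delta=4t_0+\sum_z(t_z-d_z).$$
The alternative $B_0$ has $j-1\le4$ fewer pairs and leaves out only vertices of depth $0$. By (3), the left side of (5) is therefore at most $\Delta+K$.

It follows that $\Delta\ge\lambda\omega-O(1)$. It also follows from (5) that each non-tree entry lies in an interval of length $O(1+\Delta)$. Integrating over the tree entries contributes the weight $M$. Hence the expected number of exceptional copies on $\mathcal E$ is at most
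$$O(M)\int_{\lambda\omega-O(1)}^\infty(1+\Delta)^{O(1)}e^{-\Delta}\,d\Delta=o(M).$$
Markov's inequality completes the proof. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

Let $L$ have $n'$ rows. Identify each row with its optimally matched column, and call the two a *node*. An *optimal dual* $(\alpha,\beta)$ satisfies $\alpha_i+\beta_j\le X_{ij}$, with equality for $i=j$. We *normalize* it by adding opposite constants to $\alpha$ and $\beta$, so that the $\lceil n'/2\rceil$-th largest $\alpha_i$ is $0$.

**Lemma B.1.** *Let $n/2\le n'\le n$. With probability $1-O(e^{-\tau})$, every normalized optimal dual has the following property for all $j$: the $j$-th largest of the $|\alpha_i|$, and of the $|\beta_i|$, is $O(\log^2(en/j)+\tau/j)$.*

*Proof.* Put $x_j=K_0(\log(en/j)+\tau/j)$, for a large constant $K_0$. Consider the event that some $j$ rows have entries at most $x_j$ in fewer than $\min(2j,3n'/4)$ columns. Its probability is at most
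$$(en/j)^{O(j)}e^{-jx_j/16}\le e^{-2\tau}.$$
Exclude this event for all $j$, and also with rows and columns exchanged.

If $X_{ii'}\le x_j$, then $\alpha_{i'}\ge-\beta_{i'}\ge\alpha_i-x_j$. Thus the order statistics of $\alpha$ drop by at most $x_j$ between rank $j$ and rank $\min(2j,\lceil3n'/4\rceil)$. Repeated doubling bounds the upper tail of $\alpha$ as claimed. The same argument bounds the upper tail of $\beta$ relative to its median.

The rows with $\alpha_i\ge0$ have entries of size $O(1)$ in at least $3n'/4$ columns. So the median of $\beta$ is at most $O(1)$. The lower tails follow from $\alpha_i+\beta_i\ge0$. ∎

Put $\Lambda=\log^3n$. The lemma gives the following bounds, and the same bounds for $\beta$:
$$\sum_i|\alpha_i|=O(n),\qquad\sum_i(|\alpha_i|-\Lambda)^+=O(\tau\log n),\qquad\sum_i\min(|\alpha_i|,\Lambda)^2=O(n).\tag{7}$$

**A canonical dual.** Give the arc $i\to j$ the length $X_{ij}-\alpha_i-\beta_j$, and let $\operatorname{dist}$ denote directed distance. For any nonempty set $S$ of nodes, both
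$$(\alpha-\operatorname{dist}(S,\cdot),\ \beta+\operatorname{dist}(S,\cdot))\quad\text{and}\quad(\alpha+\operatorname{dist}(\cdot,S),\ \beta-\operatorname{dist}(\cdot,S))\tag{8}$$
are optimal duals. Take the first of these, with $S$ the node of the first row. In this dual, the shortest-path tree from that node has length zero. From now on we use this dual, normalized.

Call the matching together with this tree the *basis*. It is almost surely unique, and its entries determine the dual. A given matching and rooted tree form the basis exactly when the potentials they determine are feasible. So, given the basis and its entries, the other entries are independent, each conditioned on $X_{ij}>\alpha_i+\beta_j$. Each node has at most one incoming tree arc.

**Lemma B.2.** *Let $R$ contain each column independently with probability $n^{-0.55}$, independently of $L$. There is a constant $K_1$ such that, with probability $1-O(e^{-\tau})$, every $S\subseteq R$ with $|S|\ge|R|/4$ reaches at least $n'/100$ nodes within distance $K_1$.*

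*Proof.* By a Chernoff bound, we may condition on a value $r=|R|=\Theta(n^{0.45})$. Choose a uniformly random set $R'$ of $r$ rows, and let $L_0=L-R-R'$. We first show that, with probability $1-O(e^{-\tau})$,
$$C(L)-C(L_0)\ge-O(r).\tag{9}$$

Apply Lemma B.1 to $L_0$, and cap its canonical potentials from above at $\Lambda$. This gives a feasible dual $(\alpha^0,\beta^0)$ of value at least $C(L_0)-O(\tau\log n)$. Extend it to each row $i\in R'$ by
$$\alpha_i^0=-\max_{j\in L_0}(\beta_j^0-X_{ij})^+,$$
and extend it symmetrically to $R$. The result is feasible for $L$. Given $L_0$, the $2r$ new potentials are independent and lie in $[-\Lambda,0]$. By (1) and (7),
$$\mathbb E[-\alpha_i^0]\le\frac1n\sum_j\bigl((\beta_j^0)^+\bigr)^2=O(1),$$
and likewise for the columns. Hoeffding's inequality gives (9), with an additional failure probability of $e^{-r/\Lambda^2}\le e^{-\tau}$.

Next, with probability $1-O(e^{-\tau})$, the dual of $L$ satisfies both (7) and $\sum_{j\in R}\beta_j\le O(r)$. The latter follows from Hoeffding's inequality for sampling without replacement, applied to the potentials truncated at $\pm\Lambda$.

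Suppose these bounds hold, but some set $S$ violates the lemma. Choose $S$ as a function of $(L,R)$, and put $\psi=(K_1-\operatorname{dist}(S,\cdot))^+$. Then $(\alpha+\psi,\beta-\psi)$ is an optimal dual of $L$. Restricting it to $L_0$ gives
$$C(L)-C(L_0)\le\sum_{i\in R'}(\alpha_i+\psi_i)+\sum_{j\in R}(\beta_j-\psi_j).$$
The second sum is at most $r(O(1)-K_1/4)$. The average of $\psi$ is at most $K_1/100$. By Markov's inequality, the first sum is at most $r(O(1)+K_1/50)$ with probability at least $1/2$ over $R'$.

The implicit constants do not depend on $K_1$. So for large $K_1$, inequality (9) then fails with conditional probability at least $1/2$. Hence such a set $S$ exists with probability $O(e^{-\tau})$. ∎

**Lemma B.3.** *With probability $1-O(ne^{-\tau/2})$, at least half of the nodes each reach $n'/200$ nodes within distance $O(1)$.*

*Proof.* Call a node *typical* if $|\alpha_i|,|\beta_i|\le K_2$. Choose the constant $K_2$ so that (7) guarantees at least $0.999n'$ typical nodes. Put $s=\lceil3n^{0.45}\rceil$, and call a node *rich* if it reaches $s$ typical nodes within distance $K_1$.

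*At least half of the nodes are rich.* Suppose that (7) holds and more than half of the nodes are not rich. With probability at least $1/2$, the set $R$ has size at most $2n^{0.45}$ and at least a quarter of its nodes are not rich. These nodes reach at most $2n^{0.45}s+n'/1000<n'/100$ nodes within distance $K_1$. By Lemma B.2, our supposition has probability $O(e^{-\tau})$.

*Rich nodes reach linearly many nodes.* Fix a column $o$. Run Dijkstra's algorithm from its node, with fixed tie-breaking, until $s$ typical nodes have been settled or all nodes are exhausted. Let $Q$ be the settled set and $\rho$ the last distance. Put $K_3=2K_1+4K_2+1$.

Let $\mathcal F$ be the event that at least $0.999n'$ nodes are typical, $o$ is rich, and $Q$ reaches fewer than $n'/200$ nodes within distance $K_3$. If $o$ is rich, then $\rho\le K_1$. So it suffices to prove $\Pr[\mathcal F]=O(e^{-\tau/2})$.

Condition on the basis and its entries, and on the settled nodes in order with their distances. Condition also on all entries except those from rows in $Q$ to columns outside $Q$. The remaining non-basis entries are independent, each conditioned on
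$$X_{ij}>\alpha_i+\beta_j+\rho-\operatorname{dist}(o,i).$$
Resample them from this conditional law to obtain a matrix $L'$. It has the same canonical dual and the same set $Q$. By the Cauchy–Schwarz inequality, $\mathcal F$ holds for both $L$ and $L'$ with probability at least $\Pr[\mathcal F]^2$.

Assume that $o$ is rich. For typical $i\in Q$ and typical $j\notin Q$, the displayed lower bound is at most $K_1+2K_2$. By (1), a non-basis arc $i\to j$ then has length at most $K_1+4K_2+1$ in $L'$ with probability at least $1/(2n)$. Each typical $j\notin Q$ has at least $s-1$ such chances. It therefore receives a short arc from $Q$ with probability at least $n^{-0.55}$, independently of the other nodes.

Thin these events to probability exactly $n^{-0.55}$, and toss fresh coins for all other nodes. If $o$ is not rich, use fresh coins for every node. This produces a set $R$ that is distributed as in Lemma B.2 and is independent of $L$.

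Let $S$ be the set of typical nodes in $R\setminus Q$, and suppose that $\mathcal F$ holds for both matrices. Then $|Q|<n'/200$, so $|S|\ge|R|/4$ except with probability $O(e^{-\tau})$. Consider a path of length at most $K_1$ from $S$ in $L$.

- If the path meets $Q$, its endpoint is within distance $K_3$ of $Q$ in $L$.
- If it avoids $Q$, it has the same length in $L'$. Its endpoint is then within distance $K_3$ of $Q$ in $L'$.

So $S$ reaches fewer than $n'/100$ nodes within distance $K_1$ in $L$. Lemma B.2 gives $\Pr[\mathcal F]^2=O(e^{-\tau})$. A union bound over $o$ completes the proof. ∎

*Proof of Theorem 4.1.* Assume the conclusions of Lemmas B.1 and B.3. The first claim follows from $X_{ii}=\alpha_i+\beta_i$.

After deleting row $j$ and column $i$, an optimal matching is obtained by shifting along a shortest path from $i$ to $j$. The optimum therefore changes by
$$\operatorname{dist}(i,j)-\alpha_j-\beta_i.\tag{10}$$

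By (8), each function $\operatorname{dist}(S,\cdot)$ or $\operatorname{dist}(\cdot,S)$ is a difference of two optimal duals. By Lemma B.1, it differs from some constant by $O(\tau)$ everywhere and by $O(1)$ on average. Taking $S$ to be a single node shows that all distances are $O(\tau)$, which proves the second claim.

It also follows that if such a function is $O(1)$ on a constant fraction of the nodes, then its average is $O(1)$. Let $S$ be the set of nodes given by Lemma B.3. Then $\operatorname{dist}(\cdot,S)$ has average $O(1)$, and so does $\operatorname{dist}(o,\cdot)$ for each $o\in S$. Route each node through its nearest node of $S$. This shows that the average of $\operatorname{dist}(i,j)$ is $O(1)$. The third claim follows from (7) and (10). ∎

### B.2 Proof of Lemma 4.2

Greedily give $c$ agents two goods each, using entries below $\tau$, and match the rest optimally. By (2) and Theorem 4.1, this allocation has objective at least $cf(2)-O(1)$.

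By strict concavity, $(j-1)f(2)-f(j)$ is at least a positive constant times the distance from the integer $j$ to $\{1,2\}$. Also, $v_i(A_i^*)\le|A_i^*|$ and $\sum_i(|A_i^*|-1)=c$. So all bundle sizes in $\mathcal A^*$ are $O(1)$, and all but $O(1)$ of them are $1$ or $2$. In particular, at least $n-c-O(1)$ agents hold singletons.

Take agents $a$ and $b$, possibly equal, with $|A_b^*|\ge2$, and take $g\in A_b^*$. Let $L$ be the submatrix of the singletons other than $a$'s. Choose a column $k$ of $L$ with $X_{ak}\le\tau$. Both $L$ and $L+g-k$ arise from $L+b+g$ by deleting a row and a column, so their optima differ by $O(\tau)$. We can therefore take $g$ from $b$ and give $a$ a good worth $1-O(\tau/n)$, while the other agents' total objective falls by at most $O(\tau/n)$.

Apply this move with $a=b$. Since $f'$ is bounded below by a positive constant on bounded intervals, optimality forces $X_{bg}=O(\tau)$. For singletons, the same bound is part of Theorem 4.1. So every agent's utility is her bundle size minus $o(1)$.

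If some bundle size is not $1$ or $2$, then there are agents with $|A_b^*|\ge|A_a^*|+2$. By strict concavity, the move then raises the objective by a positive constant minus $o(1)$. This is a contradiction.

Finally, an agent holding a pair has utility above $1$, so she envies no single good. The only possible violations of EFX are those stated. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Lemma 5.1

Fix a placement of $W$. Condition on the entries inside $W$ and on the entries with both ends outside $W$. In an occurrence, the rest of $\mathcal A^*$ is the optimum of the outside instance among allocations into singletons and pairs. The conditioning therefore determines the submatrix $L$ of its singletons. The entries joining $W$ to $L$ remain independent.

We may assume that the conclusions of Theorem 4.1 hold for $L$ and for its square submatrices with at most $|W|$ fewer rows, since otherwise $\mathcal G$ fails.

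**Matching the left-out vertices.** Fix an order on $W$. Consider an alternative $B'$ with $j=0$, and list $\operatorname{out}(B')$ in this order as $z_1,\dots,z_q$. This list has equally many agents and goods. We choose distinct partners $\zeta_1,\dots,\zeta_q$ for them in $L$.

Let $\Phi_l(\zeta_1,\dots,\zeta_l)$ be the expectation of $C(L-\zeta_1-\dots-\zeta_q)-C(L)$ when the remaining partners are chosen uniformly at random. By Theorem 4.1, $\Phi_0\le O(1)$ and $|\Phi_l|=O(\tau)$.

Given the earlier partners, choose $\zeta_l$ to minimize
$$X(z_l,\zeta)+\Phi_l(\zeta_1,\dots,\zeta_{l-1},\zeta)-\Phi_{l-1}(\zeta_1,\dots,\zeta_{l-1}),$$
where $X(z_l,\zeta)$ is the entry joining the two vertices. Call the minimum $s_l$. Telescoping gives
$$\sum_lX(z_l,\zeta_l)+C(L-\zeta_1-\dots-\zeta_q)-C(L)=\Phi_0+\sum_ls_l.$$
Now use $B'$, match each $z_l$ to $\zeta_l$, and rematch the rest of $L$ optimally. This is an allocation of the whole instance with the same number of pairs. In an occurrence, optimality and (2) imply
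$$\operatorname{cost}(B)\le\operatorname{cost}(B')+\sum_ls_l+O(1).\tag{11}$$

**Tail bounds.** Condition also on the entries joining $L$ to the vertices of $W$ that precede $z_l$. There are $n-O(n^{0.4})$ available partners $\zeta$, and $\Phi_l-\Phi_{l-1}$ has average zero over them. By (1), for $0\le s\le n^{0.44}$,
$$\Pr[s_l\ge s]\le\exp\Bigl(-\frac{1-O(n^{-0.56})}{n}\sum_\zeta(s+\Phi_{l-1}-\Phi_l)^+\Bigr)=O(e^{-s}).$$

For $z\in W$, take the maximum of its values $s_l$ over all alternatives and of its smallest entry to $L$. Let $t_z$ be this maximum, capped at $n^{0.44}$. There are finitely many alternatives, so $t_z$ has conditional tail $O(e^{-s})$. Hence, for every nonnegative vector $\mathbf s$,
$$\Pr[t_z\ge s_z\text{ for all }z]=O\bigl(e^{-\sum_zs_z}\bigr).$$

**Integration.** In an occurrence, $\mathbf t$ lies in the domain of integration. This follows from (11) and the depth conditions. Capping does no harm, because all costs and depths in the configuration are $O(n^{0.43})$.

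The domain is closed under increasing $\mathbf t$. Sum over the possible values $\mathbf s=\lfloor\mathbf t\rfloor$, and charge each to the unit cube $\mathbf s+[1,2]^W$, which lies in the domain. This bounds the conditional probability of an occurrence on $\mathcal G$ by $O(1)\int e^{-\sum_z t_z}\,d\mathbf t$.

There are $O(n^{|W|})$ placements. The graph has at least $|W|-\chi$ edges, and each edge entry has density $O(1/n)$. Integrating over $\mathbf x$ proves the lemma. ∎

### C.2 Proof of Lemma 5.2

Work on $\mathcal E$, and take $\varepsilon M$ disjoint unused copies. Each bundle lies in $O(1)$ of their closures. So every occurrence of the configuration can be joined in $\Omega(M^{12})$ ways with twelve closures that are disjoint from it and from each other.

The result is an occurrence of one of finitely many configurations with thirteen components. In each closure, vertices outside the pattern have depth $0$, and each non-tree edge $(i,z)$ satisfies $X_{iz}\ge d_z$. Apply Lemma 5.1 to these configurations.

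For the $l$-th closure, put $\gamma_l=\sum_z(t_z-d_z)$, summed over its vertices. Each non-tree edge $(i,z)$ of this closure is a singleton bundle. Dissolving it gives
$$d_z\le X_{iz}\le t_i+t_z+K\le d_z+\gamma_l+K.$$
Integrate out the variables of this closure over the set $\gamma_l\ge s$, including one factor of $n$. The result is at most
$$O(M)\int_s^\infty(1+\gamma)^{O(1)}e^{-\gamma}\,d\gamma=O(Me^{-s/2}).$$

Let $t_0$ be the fifth smallest of $\gamma_1,\dots,\gamma_{12}$. If $t_0\ge s$, then at least eight of them are at least $s$. On this set, the twelve closures together contribute $O(M^{12}e^{-4s})$.

Now take an alternative of the original configuration with $j\le5$ fewer pairs. Combine it with the standard allocations of the $j$ copies that have the smallest $\gamma_l$. Each of these adds one pair and saves at least $\theta-O(1)$. The vertices it leaves out have total $t$-value at most $\gamma_l\le t_0$. The combined alternative preserves the number of pairs, so its exchange inequality implies (3), after enlarging $K$.

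Let $J(s)$ be the integral of $e^{-\sum_{z\in W}t_z}$ over the variables of the original configuration, subject to (3) with $t_0=s$. This function is nondecreasing. Splitting according to $\lfloor t_0\rfloor$ gives
$$\Omega(M^{12})\,\mathbb E[Y\mathbf 1_{\mathcal E}]\le O(nM^{12})\sum_{s=0}^\infty e^{-4s}J(s+1)\le O(nM^{12})\int_0^\infty e^{-4t_0}J(t_0)\,dt_0.$$
Dividing by $M^{12}$ proves the lemma. ∎
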